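\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vol}{Vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\title{An elementary convergence analysis of multiple random embeddings
for bound-constrained global optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
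\maketitle

\begin{abstract}
The X-REGO algorithm minimizes a function on $[-1,1]^D$ by searching a sequence of random $d$-dimensional affine subspaces. Cartis, Massart and Otemissov proved that it converges globally, at a linear rate, for objectives of effective dimension $d_e\le d$. For a coordinate-aligned effective subspace they quantified the rate, showing that a subspace through the origin contains a feasible global minimizer with probability at least of order $(\log D)^{(d-1)/2}D^{-d_e}$. We give short, self-contained proofs of these results. Linear convergence follows from one column of the embedding matrix and needs only continuity of the objective. The quantified rate, including its logarithmic factor, follows from an orthogonal projection, a union bound and a one-line integral. No random matrix theory or asymptotic expansion is used, and the bounds are explicit in every dimension.
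\end{abstract}

\section{Introduction}

Let $f:\R^D\to\R$ be continuous and let $\X:=[-1,1]^D$. This paper concerns the global optimization problem
\begin{equation}\tag{P}\label{P}
f^*:=\min_{\bs x\in\X}f(\bs x).
\end{equation}
When $D$ is large, one may try to solve \eqref{P} through smaller problems of the form
\begin{equation}\tag{RP$\X$}\label{RP}
\min_{\bs y\in\R^d}\ f(\bs A\bs y+\bs p)\quad\text{subject to}\quad \bs A\bs y+\bs p\in\X .
\end{equation}
Here $\bs p\in\X$ is a base point and $\bs A$ is a $D\times d$ Gaussian matrix, meaning that its entries are independent standard normal variables. The merit of a subproblem is measured as follows.

\begin{definition}[\cite{CMO}]
For $\epsilon\ge0$, let $G_\epsilon:=\{\bs x\in\X: f(\bs x)\le f^*+\epsilon\}$. Problem \eqref{RP} is \emph{$\epsilon$-successful} if $\bs p+\range(\bs A)$ meets $G_\epsilon$, and \emph{successful} if it meets $G_0$.
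\end{definition}

The X-REGO algorithm of Cartis, Massart and Otemissov \cite{CMO} solves a sequence of such subproblems, each with a fresh matrix. Their main theorem \cite[Theorem 4.7]{CMO}\footnote{Result numbers in \cite{CMO} refer to the arXiv version of September 2020.} states that the probability of not yet having reached $G_\epsilon$ decays geometrically in the number of subproblems. It assumes that $f$ is Lipschitz continuous, has effective dimension $d_e\le d$, and has a non-degenerate set of minimizers. Its quantitative form \cite[Theorem 4.10]{CMO} applies when the effective subspace is spanned by coordinate vectors. That form rests on the central estimate of the paper \cite[Theorems 3.8 and 3.9]{CMO}: with $m=D-d_e$,
\begin{equation}\label{eq:target}
\prob[\text{\eqref{RP} is successful}]\ge
\begin{cases}\tau_{\bs 0}&\text{if }\bs p=\bs 0,\\ 2^{-m}\tau_{\bs 0}&\text{for all }\bs p\in\X,\end{cases}
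\qquad
\tau_{\bs 0}=\Theta\!\left(\frac{(\log(m+1))^{\frac{d-1}{2}}}{(m+1)^{d_e}}\right)
\end{equation}
as $D\to\infty$, with constants depending only on $d$ and $d_e$. We prove all these statements from first principles.

\paragraph{Existing relevant literature.}
Gaussian embeddings for objectives with low effective dimensionality were introduced by Wang et al.\ \cite{Wang}, and the constrained subproblem was proposed by Letham et al.\ \cite{Letham}. For the unconstrained problem, Cartis and Otemissov \cite[Theorem 3.7]{CO} showed that the squared norm of the shortest reduced minimizer has a scaled inverse chi-squared law.

The only proof of \eqref{eq:target} that we know is the one in \cite{CMO}, which starts from this law and has two stages. The first combines Wishart matrices, the $F$-distribution and spherical distributions to identify a multivariate $t$-density \cite[Appendix C]{CMO}. The second expands the integral of this density over a cube \cite[Appendix D]{CMO}. It follows a method of Wong \cite{Wong}, and needs several terms of the expansion of the inverse error function, as well as expansions of two families of Laplace integrals with logarithmic singularities.

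In a sequel \cite{CMO2}, the same authors use the conic Crofton formula to prove convergence for general Lipschitz objectives that have a feasible ball around a global minimizer. The resulting bound concerns $\epsilon$-success and is exponentially small in $D$, so it does not give \eqref{eq:target}. Kirschner et al.\ \cite{Kirschner} prove global convergence of a random line method for smooth objectives, with a rate that they relate to the volume of the near-optimal set. Gupta et al.\ \cite{Gupta} analyse a related unconstrained method for continuous objectives, assuming that a certain gap parameter is positive. Behind such results lies the classical principle of random search, as in Solis and Wets \cite{SW}: it suffices to hit every set of positive volume with probability bounded away from zero.

\paragraph{Our contributions.}
The analysis below consists of three short arguments.
\begin{itemize}
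\item Lemma \ref{lem:point} constructs a point of the random subspace at which $f=f^*$, directly in terms of a chi variable $s$ and an independent Gaussian vector $\bs z$. This replaces the first stage above and the results of \cite{CO} on which it depends.
\item Lemma \ref{lem:tail} compares $s$ with $\|\bs z\|_\infty$ at a single threshold. This replaces the second stage, and yields \eqref{eq:target} with an explicit constant for every $D>d_e$.
\item Theorem \ref{thm:eps} observes that the first column of $\bs A$ already performs a random search in the sense of \cite{SW}. This gives linear convergence without Lipschitz continuity, non-degeneracy, low effective dimensionality or integral geometry.
\end{itemize}
The tools are standard. From \cite{CMO} we keep the choice of candidate point, the comparison that produces the factor $2^{-m}$, and the conditioning argument that passes from one embedding to many.

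\paragraph{Paper outline.}
Section \ref{sec:prelim} constructs the candidate point, Section \ref{sec:success} bounds the success probabilities, and Section \ref{sec:conv} deduces the convergence theorem and its rates. Section \ref{sec:concl} concludes. Appendix \ref{app} contains two complements on which nothing else depends. One is a lower bound on exact success that is uniform in $\bs p$ for an arbitrary effective subspace, a difficulty pointed out in \cite[Sections 3.1 and 3.3]{CMO}.

\paragraph{Notation.}
Vectors and matrices are set in bold. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\vol$ is Lebesgue measure. We write $s\sim\chi_n$ if $s$ is distributed as the norm of a standard Gaussian vector in $\R^n$. Its density is $2^{1-n/2}r^{n-1}e^{-r^2/2}/\Gamma(n/2)$ for $r>0$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Low effective dimensionality}

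The \emph{effective dimension} $d_e$ of $f$ is the least dimension of a linear subspace $\T$ such that $f(\bs x)$ depends only on the orthogonal projection of $\bs x$ onto $\T$ \cite{Wang}. We call $\T$ the \emph{effective subspace} and write $\bs x=\bs x_\top+\bs x_\perp$ with $\bs x_\top\in\T$ and $\bs x_\perp\in\T^\perp$. The case $d_e=0$ is that of a constant function, and we leave it aside.

\begin{assump}\label{ass:led}
The function $f$ has effective dimension $d_e$, where $1\le d_e\le d$ and $d_e<D$.
\end{assump}

Under this assumption we put
\[
m:=D-d_e,\qquad n:=d-d_e+1,
\]
and we let the columns of $\bs V\in\R^{D\times m}$ be an orthonormal basis of $\T^\perp$.

\begin{definition}[\cite{CMO}]
For a global minimizer $\bs x^*$ of \eqref{P}, let $G^*:=\{\bs x\in\X:\bs x_\top=\bs x^*_\top\}\subseteq G_0$. The set $G^*$ is \emph{non-degenerate} if $\bar G^*:=\bs V^TG^*$ has positive volume in $\R^m$.
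\end{definition}

\subsection{A candidate minimizer in the random subspace}

Fix a global minimizer $\bs x^*$ of \eqref{P} and a point $\bs p\in\X$, and let $\Delta:=\|\bs x^*_\top-\bs p_\top\|$. If $\Delta=0$, then $\bs p\in G_0$ and \eqref{RP} is successful for every $\bs A$. In proving lower bounds we may therefore assume that $\Delta>0$.

\begin{lemma}\label{lem:point}
Let Assumption \ref{ass:led} hold and let $\Delta>0$. There are independent $s\sim\chi_n$ and $\bs z\sim\mathcal N(\bs 0,\bs I_m)$, both functions of $\bs A$, such that almost surely
\begin{equation}\label{eq:point}
\hat{\bs x}:=\bs x^*_\top+\bs p_\perp+\frac{\Delta}{s}\bs V\bs z\ \in\ \bs p+\range(\bs A).
\end{equation}
Since $f(\hat{\bs x})=f^*$, problem \eqref{RP} is successful with probability at least $\prob[\hat{\bs x}\in\X]$.
\end{lemma}

\begin{proof}
Extend $\bs u_1:=(\bs x^*_\top-\bs p_\top)/\Delta$ to an orthonormal basis $\bs u_1,\dots,\bs u_{d_e}$ of $\T$. By rotational invariance, the entries of the vectors $\bs b_i:=\bs A^T\bs u_i\in\R^d$ and of the matrix $\bs C:=\bs V^T\bs A$ are all independent and standard normal.

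The orthogonal complement of $\bs b_2,\dots,\bs b_{d_e}$ in $\R^d$ is independent of $\bs b_1$ and almost surely has dimension $n$. The projection of $\bs b_1$ onto it can thus be written as $s\bs v$, with $s\sim\chi_n$ and $\|\bs v\|=1$. We have $\bs b_1^T\bs v=s$ and $\bs b_i^T\bs v=0$ for $i\ge2$. Hence, with $\bs z:=\bs C\bs v$,
\[
\bs A\bs v=\sum_{i=1}^{d_e}(\bs b_i^T\bs v)\,\bs u_i+\bs V\bs C\bs v=s\bs u_1+\bs V\bs z ,
\]
and so $\hat{\bs x}=\bs p+(\Delta/s)\bs A\bs v$. Conditionally on the $\bs b_i$, both $s$ and the unit vector $\bs v$ are fixed, and $\bs z\sim\mathcal N(\bs 0,\bs I_m)$. Therefore $\bs z$ is standard Gaussian and independent of $s$.
\end{proof}

\begin{rem}
The vector $(\Delta/s)\bs v$ is the shortest reduced minimizer of \cite{CO,CMO}, and the projection is the familiar Gram--Schmidt step behind Bartlett's decomposition. The ratio $\Delta\bs z/s$ also appears in \cite[Appendix D]{CMO}, where it is recovered from the $t$-density after that density has been computed.
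\end{rem}

\section{Bounding the success probability of the reduced problem}\label{sec:success}

\subsection{Positive probability of success}

Lemma \ref{lem:point} immediately gives \cite[Theorem 3.6]{CMO}.

\begin{corollary}
Let Assumption \ref{ass:led} hold and let some $G^*$ be non-degenerate. For every $\bs p\in\X$, problem \eqref{RP} is successful with positive probability.
\end{corollary}

\begin{proof}
Given $s$, the vector $\bs V^T\hat{\bs x}=\bs V^T\bs p+(\Delta/s)\bs z$ has a positive density on $\R^m$. So it lies in $\bar G^*$ with positive probability, and then $\hat{\bs x}\in G^*$.
\end{proof}

\subsection{Explicit bounds for a coordinate-aligned effective subspace}

We prove \eqref{eq:target} with
\begin{equation}\label{eq:tau0}
\tau_{\bs 0}:=c\,\frac{(\log(m+1))^{\frac{d-1}{2}}}{(m+1)^{d_e}},
\qquad\text{where}\quad
c:=\frac{(d_e/2)^{n/2}\,(\pi/8)^{d_e/2}}{d_e\,\Gamma(n/2)} .
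\end{equation}
Note that $c$ depends only on $d$ and $d_e$.

\begin{lemma}\label{lem:tail}
If $s\sim\chi_n$ and $\bs z\sim\mathcal N(\bs 0,\bs I_m)$ are independent, then $\prob\big[\|\bs z\|_\infty\le s/\sqrt{d_e}\,\big]\ge\tau_{\bs 0}$.
\end{lemma}

\begin{proof}
For $r\ge0$, let $\varphi(r):=\sqrt{2/\pi}\,e^{-r^2/2}$ and $q(r):=\int_r^\infty\varphi$ be the density and the tail of $|z_1|$. We use the standard inequalities
\begin{equation}\label{eq:mills}
r\,q(r)\le\varphi(r)\qquad\text{and}\qquad e^{-r^2}\le 2q(r).
\end{equation}
The first is Mills' inequality, $r\,q(r)\le\int_r^\infty x\varphi(x)\,dx=\varphi(r)$. For the second, a standard Gaussian vector in $\R^2$ has norm above $\sqrt2\,r$ with probability $e^{-r^2}$, and in that event one of its two coordinates exceeds $r$ in modulus.

Define the threshold $t>0$ by $q(t)=1/(2(m+1))$. Then $t^2\ge\log(m+1)$ by \eqref{eq:mills}, and the union bound gives
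\[
\prob[\|\bs z\|_\infty\le t]\ge 1-m\,q(t)\ge\tfrac12 .
\]
The density of $s/\sqrt{d_e}$ is $\kappa\,r^{n-1}\varphi(r)^{d_e}$, where $\kappa:=2(d_e/2)^{n/2}(\pi/2)^{d_e/2}/\Gamma(n/2)$. Apply Mills' inequality to all but one of the $d_e$ factors $\varphi$. As $(n-1)+(d_e-1)=d-1$ and $\varphi=-q'$, we get
\[
\prob\big[s/\sqrt{d_e}\ge t\big]\ \ge\ \kappa\int_t^\infty r^{d-1}q(r)^{d_e-1}\varphi(r)\,dr\ \ge\ \frac{\kappa}{d_e}\,t^{d-1}q(t)^{d_e}\ \ge\ 2\tau_{\bs 0}.
\]
The two events are independent, and together they imply $\|\bs z\|_\infty\le s/\sqrt{d_e}$.
\end{proof}

The next theorem contains \cite[Theorems 3.8 and 3.9]{CMO}.

\begin{theorem}\label{thm:aligned}
Let Assumption \ref{ass:led} hold, with $\T$ spanned by coordinate vectors. Then \eqref{RP} is successful with probability at least $\tau_{\bs 0}$ if $\bs p=\bs 0$, and with probability at least $2^{-m}\tau_{\bs 0}$ for every $\bs p\in\X$.
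\end{theorem}

\begin{proof}
After permuting coordinates, we may take $\bs V=[\bs 0\ \ \bs I_m]^T$. The first $d_e$ coordinates of $\hat{\bs x}$ in \eqref{eq:point} are those of $\bs x^*$. Thus $\hat{\bs x}\in\X$ if and only if
\begin{equation}\label{eq:box}
|p_{d_e+i}+\Delta z_i/s|\le1\qquad\text{for } i=1,\dots,m.
\end{equation}
Put $a:=s/\sqrt{d_e}$. If $\bs p=\bs 0$, then $\Delta\le\sqrt{d_e}$. So \eqref{eq:box} holds whenever $\|\bs z\|_\infty\le a$, and Lemma \ref{lem:tail} applies.

For general $\bs p$ we have $\Delta\le2\sqrt{d_e}$. Condition on $s$. The $i$th inequality in \eqref{eq:box} asks $z_i$ to lie in an interval that contains $0$ and has length $2s/\Delta\ge a$. This interval contains $[-b,a-b]$ for some $b\in[0,a]$. The Gaussian density is even and decreases on $[0,\infty)$, so $[-b,0]$ has at least the mass of $[a-b,a]$. The interval therefore has at least the mass of $[0,a]$, which is half that of $[-a,a]$. Multiplying over $i$ and averaging over $s$ gives
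\[
\prob[\hat{\bs x}\in\X]\ge2^{-m}\prob[\|\bs z\|_\infty\le a]\ge2^{-m}\tau_{\bs 0}.\qedhere
\]
\end{proof}

\subsection{A uniform bound in the general case}

The following is \cite[Theorem 3.15]{CMO}, with every hypothesis on $f$ removed except continuity.

\begin{theorem}\label{thm:eps}
Let $f$ be continuous, $d\ge1$ and $\epsilon>0$. For every $\bs p\in\X$,
\[
\prob[\text{\eqref{RP} is $\epsilon$-successful}]\ge(8\pi e)^{-D/2}\vol(G_\epsilon)>0 .
\]
\end{theorem}

\begin{proof}
Let $\bs a_1$ be the first column of $\bs A$. The point $\bs p+2\bs a_1$ lies in $\bs p+\range(\bs A)$ and has density $(8\pi)^{-D/2}e^{-\|\bs x-\bs p\|^2/8}$. On $\X$ this is at least $(8\pi e)^{-D/2}$, because $\|\bs x-\bs p\|^2\le4D$. Integrating over $G_\epsilon$ gives the first inequality. By continuity, $G_\epsilon$ contains the intersection of the cube $\X$ with a ball centred at a global minimizer, so it has positive volume.
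\end{proof}

\section{Global convergence of the X-REGO algorithm}\label{sec:conv}

We recall the algorithm of \cite{CMO}.

\begin{quote}
\textbf{X-REGO.} Choose $d$ and $\bs p^0\in\X$. For $k=1,2,\dots$:
\begin{enumerate}
\item Draw a $D\times d$ Gaussian matrix $\bs A^k$, independently of the past.
\item Apply a solver, possibly inexact and randomized, to \eqref{RP} with $\bs A=\bs A^k$ and $\bs p=\bs p^{k-1}$. It returns $\bs y^k$ with $\bs x^k:=\bs A^k\bs y^k+\bs p^{k-1}\in\X$.
\item Select $\bs p^k\in\X$ by any rule, which may be adaptive or random.
\end{enumerate}
\end{quote}

Let $f^k_{min}$ be the optimal value of the $k$th subproblem, and let $\bs x^k_{opt}$ be a point of least objective value among $\bs x^1,\dots,\bs x^k$. Let $\F^k$ be the $\sigma$-algebra generated by $\bs p^0$ and by $\bs A^j,\bs y^j,\bs p^j$ for $1\le j\le k$. Let $\F^{k-1/2}$ be generated by $\F^{k-1}$ and $\bs A^k$. Fix tolerances $0<\lambda<\epsilon$. The requirement on the solver is the same as in \cite{CMO}.

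\begin{assump}\label{ass:solver}
For some $\rho\in(0,1]$ and all $k\ge1$, the event $S^k:=\{f(\bs x^k)\le f^k_{min}+\lambda\}$ satisfies $\prob[S^k\mid\F^{k-1/2}]\ge\rho$.
\end{assump}

\subsection{Convergence to the set of global \texorpdfstring{$\epsilon$}{epsilon}-minimizers}

\begin{theorem}[Global convergence]\label{thm:main}
Let $f$ be continuous and let Assumption \ref{ass:solver} hold. There exists $\tau>0$ such that \eqref{RP} is $(\epsilon-\lambda)$-successful with probability at least $\tau$ at every base point that the algorithm can select. For any such $\tau$ and all $k\ge1$,
\begin{equation}\label{eq:rate}
\prob[\bs x^k_{opt}\in G_\epsilon]\ge1-(1-\tau\rho)^k .
\end{equation}
In particular, this probability tends to $1$, and almost surely $\bs x^k_{opt}\in G_\epsilon$ for all large $k$. For each $\xi\in(0,1)$,
\begin{equation}\label{eq:K}
\prob[\bs x^k_{opt}\in G_\epsilon]\ge\xi\qquad\text{whenever}\quad k\ge K_\xi:=\left\lceil\frac{|\log(1-\xi)|}{\tau\rho}\right\rceil .
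\end{equation}
\end{theorem}

\begin{proof}
Theorem \ref{thm:eps}, applied with $\epsilon-\lambda$, shows that $\tau$ exists. Let $R^k:=\{f^k_{min}\le f^*+\epsilon-\lambda\}$, an event in $\F^{k-1/2}$. Since $\bs p^{k-1}$ is $\F^{k-1}$-measurable and $\bs A^k$ is independent of $\F^{k-1}$, we have $\prob[R^k\mid\F^{k-1}]\ge\tau$. On $R^k\cap S^k$ we have $\bs x^k\in G_\epsilon$, so
\[
\prob[\bs x^k\in G_\epsilon\mid\F^{k-1}]\ \ge\ \mathbb E\Big[\mathbf 1_{R^k}\prob[S^k\mid\F^{k-1/2}]\ \Big|\ \F^{k-1}\Big]\ \ge\ \tau\rho .
\]
By induction, the points $\bs x^1,\dots,\bs x^k$ all miss $G_\epsilon$ with probability at most $(1-\tau\rho)^k$, which is \eqref{eq:rate}. The almost sure statement follows because the events in \eqref{eq:rate} increase with $k$. Finally, \eqref{eq:K} follows from $(1-\tau\rho)^k\le e^{-\tau\rho k}$.
\end{proof}

This contains \cite[Theorem 4.7]{CMO}, since the constant used there is one admissible value of $\tau$.

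\subsection{Rates for a coordinate-aligned effective subspace}

The rates of \cite[Theorem 4.10]{CMO} now follow in non-asymptotic form.

\begin{corollary}
Let Assumptions \ref{ass:led} and \ref{ass:solver} hold, with $\T$ spanned by coordinate vectors, and let $c$ be as in \eqref{eq:tau0}. For $\xi\in(0,1)$, we have $\prob[\bs x^k_{opt}\in G_\epsilon]\ge\xi$ whenever
\[
k\ \ge\ \frac{|\log(1-\xi)|}{c\,\rho}\cdot\frac{2^{D-d_e}\,(D-d_e+1)^{d_e}}{(\log(D-d_e+1))^{\frac{d-1}{2}}} .
\]
If $\bs p^k=\bs 0$ for all $k\ge0$, the factor $2^{D-d_e}$ can be omitted.
\end{corollary}

\begin{proof}
Success implies $(\epsilon-\lambda)$-success. By Theorem \ref{thm:aligned}, we may take $\tau=2^{-m}\tau_{\bs 0}$ in \eqref{eq:K}, or $\tau=\tau_{\bs 0}$ when every base point is $\bs 0$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

Linear convergence of X-REGO is a random search phenomenon, valid for every continuous objective and every $d\ge1$. Low effective dimensionality enters only through the rate. In the aligned case with $\bs p=\bs 0$, the bound is the probability that one chi variable exceeds $\sqrt{d_e}$ times the largest of $D-d_e$ Gaussian moduli. It would be interesting to know which other effective subspaces admit a bound algebraic in $D$. Lemma \ref{lem:point} holds for all of them, so it would suffice to estimate the Gaussian measure of dilates of $\bar G^*$.

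{\footnotesize
\begin{thebibliography}{10}

\bibitem{CMO} C.~Cartis, E.~Massart and A.~Otemissov. Constrained global optimization of functions with low effective dimensionality using multiple random embeddings. arXiv:2009.10446, 2020. Published, with ``Bound-constrained'' in the title, in \emph{Math. Program.}, 198:997--1058, 2023.

\bibitem{CMO2} C.~Cartis, E.~Massart and A.~Otemissov. Global optimization using random embeddings. arXiv:2107.12102, 2021.

\bibitem{CO} C.~Cartis and A.~Otemissov. A dimensionality reduction technique for unconstrained global optimization of functions with low effective dimensionality. arXiv:2003.09673, 2020.

\bibitem{Gupta} K.~Gupta, S.~D. Miller, P.~Ravikumar and R.~Venkatesan. Stochastic global optimization of continuous functions via random walks on Grassmannians. arXiv:2605.14151, 2026.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

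\bibitem{Kirschner} J.~Kirschner, M.~Mutn\'y, N.~Hiller, R.~Ischebeck and A.~Krause. Adaptive and safe Bayesian optimization in high dimensions via one-dimensional subspaces. In \emph{ICML}, 2019. arXiv:1902.03229.

\bibitem{Letham} B.~Letham, R.~Calandra, A.~Rai and E.~Bakshy. Re-examining linear embeddings for high-dimensional Bayesian optimization. In \emph{NeurIPS}, 2020.

\bibitem{SW} F.~J. Solis and R.~J.-B. Wets. Minimization by random search techniques. \emph{Math. Oper. Res.}, 6(1):19--30, 1981.

\bibitem{Wang} Z.~Wang, F.~Hutter, M.~Zoghi, D.~Matheson and N.~de Freitas. Bayesian optimization in a billion dimensions via random embeddings. \emph{J. Artificial Intelligence Res.}, 55:361--387, 2016.

\bibitem{Wong} R.~Wong. \emph{Asymptotic Approximations of Integrals}. SIAM, 2001.

\end{thebibliography}}

\appendix

\section{Complementary results}\label{app}

\subsection{Exact success, uniformly in the base point}

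Hoffman's error bound \cite{Hoffman} states that, for a non-empty polyhedron $\{\bs x:\bs M\bs x\le\bs h\}$, the distance from any $\bs x$ to the polyhedron is at most $H\|(\bs M\bs x-\bs h)_+\|$, where $H$ depends only on $\bs M$. The polyhedron $G^*$ is defined by the bound constraints and the equation $\bs x_\top=\bs x^*_\top$. So there is $H$, depending only on $\T$, such that
\begin{equation}\label{eq:hoffman}
\operatorname{dist}(\bs p,G^*)\le H\Delta\qquad\text{for all }\bs p\in\X .
\end{equation}
For $r\ge0$, put
\[
g(r):=\frac{\Gamma(\frac{m+n}{2})}{\pi^{m/2}\,\Gamma(\frac n2)}\,(1+r^2)^{-\frac{m+n}{2}},
\qquad
\gamma(r):=(2\sqrt D)^{-m}\vol(\bar G^*)\,g(r).
\]

\begin{theorem}
Let Assumption \ref{ass:led} hold, let $G^*$ be non-degenerate and let $\bs p\in\X$.
\begin{enumerate}
\item[(i)] Problem \eqref{RP} is successful with probability at least $\gamma(H+1)>0$.
\item[(ii)] If $f$ is $L$-Lipschitz and $\epsilon>0$, it is $\epsilon$-successful with probability at least $\gamma(2\sqrt D L/\epsilon)$.
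\end{enumerate}
\end{theorem}

\begin{proof}
Assume $\Delta>0$. Given $s$, the vector $\bs z/s$ of Lemma \ref{lem:point} has density $(2\pi)^{-m/2}s^me^{-s^2\|\bs w\|^2/2}$ at $\bs w$. Averaging over $s\sim\chi_n$ is a gamma integral, and gives the density $g(\|\bs w\|)$.

Let $\bar{\bs x}$ be the point of $G^*$ nearest to $\bs p$. As $\X$ has diameter $2\sqrt D$, we have $\theta:=\Delta/(2\sqrt D)\le1$. By convexity, $Y:=\bar{\bs x}+\theta(G^*-\bar{\bs x})$ is contained in $G^*$. The set $E:=\bs V^T(Y-\bs p)/\Delta$ has volume $(2\sqrt D)^{-m}\vol(\bar G^*)$, and $\bs z/s\in E$ implies $\hat{\bs x}\in Y$. Hence \eqref{RP} is successful with probability at least $\gamma(r)$ whenever $E$ lies in the ball of radius $r$ about $\bs 0$.

By \eqref{eq:hoffman}, every point of $Y$ is within $H\Delta+\Delta$ of $\bs p$, so we may take $r=H+1$. This proves (i). For (ii), if $L\Delta\le\epsilon$ then $\bs p\in G_\epsilon$. Otherwise, since $Y\subseteq\X$, all points of $E$ have norm at most $2\sqrt D/\Delta<2\sqrt DL/\epsilon$.
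\end{proof}

By (i), under these hypotheses $\tau$ in Theorem \ref{thm:main} can be chosen independently of $\epsilon$ and $\lambda$. Part (ii) recovers the explicit constant in the proof of \cite[Theorem 3.15]{CMO}, which is $\gamma(3DL/\epsilon)\le\gamma(2\sqrt DL/\epsilon)$.

\subsection{The threshold loses only a constant factor}

In \cite{CMO}, the role of $\tau_{\bs 0}$ is played by an integral equal to $J:=\prob[\|\bs z\|_\infty\le s/\sqrt{d_e}\,]$. The proof of Theorem \ref{thm:aligned} gives both bounds with $J$ in place of $\tau_{\bs 0}$, and $J\ge\tau_{\bs 0}$ by Lemma \ref{lem:tail}. We check that also $J=O(\tau_{\bs 0})$ for fixed $d$ and $d_e$.

In the notation of Lemma \ref{lem:tail}, the function $q(r)-\varphi(r)/(1+r)$ has derivative $-r\varphi(r)/(1+r)^2$ and vanishes at infinity, so $\varphi(r)\le(1+r)q(r)$. Also $q(r)=\int_0^\infty\varphi(r+x)\,dx\le e^{-r^2/2}$. Substituting $u=q(r)$ gives
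\[
J=\kappa\int_0^\infty(1-q(r))^m\,r^{n-1}\varphi(r)^{d_e}\,dr
\le\kappa\int_0^1e^{-mu}\,u^{d_e-1}\Big(1+\sqrt{2\log(1/u)}\Big)^{d-1}du .
\]
For $u\ge m^{-2}$ the last factor is $O((\log m)^{(d-1)/2})$, and the other two integrate to at most $\Gamma(d_e)m^{-d_e}$. For $u<m^{-2}$ the integrand is $O(u^{d_e/2-1})$, which contributes $O(m^{-d_e})$. Thus $J=\Theta(\tau_{\bs 0})$. The expansion in \cite[Appendix D]{CMO} also identifies the leading constant and the next term of $J$. These do not enter the theorems considered here, and we have not rederived them.

\end{document}
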